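# Beating Interpolation in Symbolic Regression is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression (SR) looks for a formula that explains a data set. Fitting alone is easy, since polynomial interpolation passes through $n$ observations with $n$ parameters. Can an efficient algorithm do better when the data obey a simple law? We show that saving even one parameter is NP-hard under randomized reductions, already when the label is exactly a product of some of the $d\le n^{\varepsilon}$ features. This holds for non-singular expressions of any fixed polynomial size, built from arithmetic, exponentials, logarithms, roots, conditionals, arbitrary real constants, and trigonometric functions with at most exponentially large arguments. For polynomial expressions, hardness persists if we only ask to predict one percent of the labels within a factor $2^n$. We also show that, unless NP = RP, monomials cannot be learned from random examples by arithmetic circuits of any polynomial size.

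## 1 Introduction

Symbolic regression (SR) aims to turn measurements into formulas (Koza, 1992). Suppose that we record many properties of $n$ tanks of liquid, among them the density $\rho$, the gravitational acceleration $g$ and the depth $h$, together with the hydrostatic pressure at the bottom. We would like an algorithm to answer $\rho\times g\times h$. It could instead answer with an interpolating polynomial that has $n$ coefficients. Both answers have zero loss, but the second merely stores the data.

Virgolin and Pissis (2022) proved that minimizing the loss in SR is NP-hard, and called for bounds on other variants of the problem. Their proof applies when addition is the only operation. Once multiplication and real constants are both available, interpolation minimizes the loss in polynomial time. The question that matters in practice is therefore a different one. If a very short formula fits the data, can we efficiently find one that is *reasonably* short? A user might well accept a formula much larger than the best one, or one that uses other operations.

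We prove that, in the worst case, interpolation cannot be improved upon. In all our results the hidden law is a product of distinct features.

1. It is NP-hard to tell data that obey such a law from data on which every non-singular expression of polynomial size fits *no more observations than it has parameters* (Theorem 1). This matches interpolation exactly.
2. For polynomial expressions, hardness survives when almost all observations may be discarded and the rest may be missed by an exponential factor (Theorem 2).
3. Unless NP = RP, no efficient learner can output an arithmetic circuit that is correct on even a small fraction of unseen observations, however many samples it draws (Theorem 3).

## 2 Background: Existing hardness results

Virgolin and Pissis (2022) reduce from unbounded subset sum. J. Song et al. (2024) relate SR to a Steiner arborescence problem. Both works concern exact optimization. *How Hard Is Science?* (2026) studies the parameterized complexity of SR and identifies the selection of variables and primitives as a source of intractability. It also reports approximation hardness.

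Selection problems can be very hard to approximate. Z. Song recently proved that finding the sparsest solution of a binary linear system in $d$ unknowns is NP-hard within a factor $d^{1-\varepsilon}$ (see Gao, 2026). However, counting the features that a model needs can never rule out models larger than $d$. Our bounds reach every polynomial in $d$.

In learning theory, NP-hardness with an arbitrary polynomial gap is known for restricted hypotheses, such as automata (Pitt and Warmuth, 1993) and DNF formulas (Alekhnovich et al., 2008). Hirahara (2022) obtains a subpolynomial gap for general programs. Cavalar et al. (2026) obtain superpolynomial gaps for monotone circuits under the randomized exponential time hypothesis (ETH). Under cryptographic assumptions, Boolean formulas and depth-three arithmetic circuits are hard to learn by any hypothesis (Kearns and Valiant, 1994; Klivans and Sherstov, 2009). There are barriers to deriving such statements from NP-hardness (Applebaum et al., 2008). We avoid them because our hypotheses compute with numbers and have no direct access to their digits. To our knowledge, NP-hardness with an arbitrary polynomial gap was not known for arithmetic circuits or for SR.

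Several of our ingredients are borrowed. Deciding whether a monomial is a polynomial in other given monomials is NP-complete (Kayser, 2025, Theorem 5.1). This is the closest algebraic result, and our encoding is of the same kind. It concerns identities, however, whereas a finite data set can always be interpolated. Our work lies in transferring the obstruction to few observations with few digits, uniformly over all real constants and operations. The principle that few generic experiments determine an analytic model appears in Sontag (2002), and random test points for circuits appear in Heintz and Schnorr (1980). Karpinski and Macintyre (1997) used Khovanskii's theorem to bound the capacity of neural networks. Lemma 2 is a standard covering argument (see Yomdin and Comte, 2004), and the proof of Lemma 3 uses a Remez-type inequality.

## 3 Preliminaries

We work with the primitive set
$$\mathcal P=\{+,-,\times,\div,\exp,\log,\sqrt{\cdot},\sin,\cos,\arctan,\mathrm{if},1,x_1,\dots,x_d,\mathfrak R\}.$$
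Division requires a nonzero divisor, while $\log$ and $\sqrt{\cdot}$ require a positive argument. The value of $\mathrm{if}(u,a,b)$ is $a$ when $u>0$ and $b$ otherwise. The symbol $\mathfrak R$ stands for an arbitrary real constant. Operations such as $\tanh$, $\max$, the absolute value and $a/\sqrt{1+b^2}$ can be written with a constant number of primitives.

**Definition 1.** *Expression*

An expression is a directed acyclic graph with one output, whose nodes are labeled by primitives. Its *size* is the number of nodes. Its *parameters* are the values held by its $\mathfrak R$-nodes, and its *skeleton* is what remains when these values are left open. An expression $f$ *fits* an observation $(\mathbf x,y)$ if it is defined at $\mathbf x$ and $f(\mathbf x)=y$.

Expression trees are a special case. A *branch* of an expression is obtained by replacing every if-node by its second or third argument, and deleting the nodes that no longer lead to the output. An expression without if-nodes is its own only branch.

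**Definition 2.** *Non-singular expression*

An expression is non-singular if each of its branches satisfies one of the following conditions:

- (a) it is defined at every point of $[0,1]^d$;
- (b) it contains no $\log$, $\sqrt{\cdot}$ or $\arctan$, and it is defined at the origin.

Condition (a) says that the model has no singularity in the box that contains the data. SR systems often enforce this with interval arithmetic (Keijzer, 2003). Every expression over $+,-,\times,\exp,\sin,\cos,\arctan$ and if is non-singular. Protected division is in general not, because it conceals a singular branch.

**Definition 3.** *Admissible expression*

An expression is $S$-admissible for a data set if it is non-singular, has size at most $S$, and evaluates $\sin$ and $\cos$ on that data set only at arguments of absolute value below $2^S$.

We bound these arguments because a sine with an enormous argument lets one parameter store a whole data set (Piantadosi, 2018). There is no other limit on the magnitude or precision of the parameters.

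Let us record what interpolation achieves. Take $n$ rational observations with distinct inputs. For some positive integer $\lambda\le dn^2$, the form $\ell(\mathbf x)=\sum_j\lambda^{j-1}x_j$ separates the inputs, since each pair rules out fewer than $d$ values of $\lambda$. We build $\lambda$ from the primitive $1$, interpolate the labels by a polynomial in $\ell$, and apply Horner's rule. In polynomial time, this gives a non-singular exact fit with $n$ parameters and size $O(n+d)$. Likewise, any $p$ of the observations can be fitted with $p$ parameters.

**Definition 4.** *Gap version of the SR problem (Gap-SR)*

Fix an integer $c\ge1$. Given $n$ rational observations with distinct inputs in $[0,1]^d$, distinguish between two cases:

- YES: a product of distinct features fits all observations.
- NO: for every $p$, every $n^c$-admissible expression with $p$ parameters fits at most $p$ observations.

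Throughout, NP-hardness refers to randomized polynomial-time many-one reductions that err with probability at most $1/10$. A randomized polynomial-time algorithm for such a problem gives NP $\subseteq$ BPP, and hence NP = RP (Ko, 1982).

We need two published bounds.

**Fact 1** (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004, Section 3). *Consider finitely many equations in $v\in\mathbb R^\nu$, each a real polynomial equation of degree at most $3$ in the quantities $v_i$, $e^{v_i}$ and $\arctan v_i$. Their solution set has at most $2^{O(\nu^2)}$ connected components. The implied constant is absolute.*

**Fact 2** (Goldberg and Jerrum, 1995). *A family of sets with $p$ real parameters, defined by a fixed Boolean combination of $s$ polynomial inequalities of degree at most $D$ in the parameters and inputs, has VC dimension at most $2p\log_2(8eDs)$.*

## 4 The results

We begin with the main result.

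**Theorem 1.** *For every $c\ge1$ and $\varepsilon>0$, Gap-SR is NP-hard, even when $d\le n^\varepsilon$.*

All our reductions start from the NP-complete *exact cover* problem (Karp, 1972). Given nonempty sets $A_1,\dots,A_d\subseteq\{1,\dots,m\}$, it asks whether some of them partition $\{1,\dots,m\}$. We introduce hidden variables $\mathbf t=(t_1,\dots,t_m)$ and generate observations by
$$x_j(\mathbf t)=\prod_{i\in A_j}t_i,\qquad y(\mathbf t)=\prod_{i=1}^m t_i. \tag{1}$$
If an exact cover exists, the product of the corresponding features fits every such observation. It remains to choose the values of $\mathbf t$ and to analyze the case without a cover.

### 4.1 Exact fits

The first lemma explains why additional operations do not help.

**Lemma 1.** *Suppose that there is no exact cover.*

1. *If $F$ is analytic near the origin of $\mathbb R^d$, then the coefficient of $t_1\cdots t_m$ in the Taylor series of $F(\mathbf x(\mathbf t))$ at $\mathbf 0$ is zero.*
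2. *If a branch $h$ satisfies (a) or (b), then $g(\mathbf t)=h(\mathbf x(\mathbf t))-y(\mathbf t)$ does not vanish identically on any nonempty open subset of $(0,1)^m$ on which it is defined.*

*Proof.* Since $\mathbf x(\mathbf 0)=\mathbf 0$, we may substitute (1) into the Taylor series of $F$. A monomial $\prod_jx_j^{k_j}$ becomes $t_1\cdots t_m$ only if $\sum_{j:\,i\in A_j}k_j=1$ for all $i$. As the $k_j$ are nonnegative integers, they would then describe an exact cover. This proves part 1.

It follows that $t_1\cdots t_m$ has coefficient $-1$ in $g$, so $g$ is not identically zero near $\mathbf 0$. In case (a), $g$ is analytic on a connected open neighborhood of $[0,1]^m$, and the identity theorem gives part 2.

In case (b), we evaluate $h(\mathbf x(\mathbf t))$ over the complex numbers. Start with the domain $\mathbb C^m$ and process the nodes in order. At each division, remove the zeros of the divisor. The divisor is holomorphic on the current domain and nonzero at $\mathbf 0$, so the domain stays open and connected and still contains $\mathbf 0$. The final domain contains all real points where $g$ is defined. If $g$ vanished on an open subset of $\mathbb R^m$, all its derivatives would vanish there. It would then vanish on the whole domain, a contradiction. ∎

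The second lemma lets us replace generic real points by points with few digits. For a positive integer $G$, let $\Gamma=\{(a-\tfrac12)/G: a=1,\dots,G\}$. Distances are measured in the maximum norm.

**Lemma 2.** *Let $Y\subseteq\mathbb R^N$ have measure zero. Suppose that $Y\cap L$ has at most $K$ connected components for every affine subspace $L$ obtained by fixing some (possibly none) of the coordinates. Then the fraction of points of $\Gamma^N$ at distance less than $1/(4G)$ from $Y$ is at most $8^NK/G$.*

*Proof.* Consider the $G^N$ closed cubes of side $1/G$ centered at the points of $\Gamma^N$. Translate them all by one vector of norm below $1/(4G)$, chosen so that no vertex lies in $Y$. This is possible because $Y$ has measure zero. If a point of $\Gamma^N$ is at distance less than $1/(4G)$ from $Y$, its translated cube meets $Y$.

For each cube that meets $Y$, pick a face of least dimension $j$ that meets $Y$, where the cube counts as one of its own faces. Then $j\ge1$, and $Y$ misses the relative boundary of this face. Hence the relative interior of the face contains a whole component of $Y\cap L$, where $L$ is its affine hull. So each $L$ is the affine hull of at most $K$ picked faces.

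There are $\binom Nj(G+1)^{N-j}$ possible hulls of dimension $j$, and a face of dimension $j$ belongs to at most $2^{N-j}$ cubes. The number of cubes that meet $Y$ is therefore at most
$$K\sum_{j=1}^N\binom Nj(4G)^{N-j}\le 8^NKG^{N-1}.\qquad∎$$

*Proof of Theorem 1.* Let $n=(m+d)^{\lceil1/\varepsilon\rceil}$, $S=n^c$ and $G=2^B$, where $B$ is fixed at the end. Draw $n$ independent uniform points of $\Gamma^m$ and output the observations (1). Two given observations agree in their first feature with probability at most $1/G$. So the inputs are distinct except with probability $n^2/G$. Instances with a cover give YES, and we now assume that there is no cover.

*Step 1: fixing the discrete choices.* If NO fails, an admissible expression with $p<n$ parameters fits $p+1$ observations. A *configuration* consists of its skeleton, the indices of these observations, and the branches $h_0,\dots,h_p$ taken at them. There are $2^{\mathrm{poly}(S,d)}$ configurations.

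Fix one configuration and put $N=(p+1)m$. For a parameter vector $\theta\in\mathbb R^p$, write
$$g_k(\theta,\mathbf t)=h_k(\theta;\mathbf x(\mathbf t))-y(\mathbf t).$$
Let $\Omega\subseteq\mathbb R^p\times\mathbb R^N$ be the set of $(\theta,\mathbf t^0,\dots,\mathbf t^p)$ such that, for each $k$, the branch $h_k(\theta;\cdot)$ is defined at $\mathbf x(\mathbf t^k)$ with all arguments of $\sin$ and $\cos$ below $2^S$ in absolute value. The set $\Omega$ is open, and the map
$$\Phi:\Omega\to\mathbb R^{p+1},\qquad \Phi(\theta,\mathbf t^0,\dots,\mathbf t^p)=\big(g_k(\theta,\mathbf t^k)^2\big)_{k=0}^p$$
is smooth. Call $\mathbf z\in\Gamma^N$ *bad* if there is a $\theta$ such that $(\theta,\mathbf z)\in\Omega$, $\Phi(\theta,\mathbf z)=0$, and each $h_k(\theta;\cdot)$ satisfies (a) or (b). We must show that few points are bad.

*Step 2: the bad points are close to a null set.* Let $\mathbf z$ be bad, with witness $\theta$. Take an open ball around $\mathbf z$, of radius below $1/(4G)$, whose product with $\{\theta\}$ lies in $\Omega$. This ball is a product of $p+1$ balls in $(0,1)^m$. On the $k$th factor, $g_k(\theta,\cdot)^2$ vanishes at the center but, by Lemma 1, not everywhere. By continuity it takes all sufficiently small positive values. Hence the image of the ball under $\Phi(\theta,\cdot)$ contains $(0,\rho)^{p+1}$ for some $\rho>0$. There are finitely many bad points, so one $\rho$ serves for all of them.

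By Sard's theorem, $\Phi$ has a regular value $\eta\in(0,\rho)^{p+1}$. Then $\Phi^{-1}(\eta)$ is a manifold of dimension
$$p+N-(p+1)=N-1.$$
Its projection $Y$ to $\mathbb R^N$ has measure zero, and every bad point is at distance less than $1/(4G)$ from $Y$.

*Step 3: the null set has few components.* We describe $\Phi^{-1}(\eta)$ by equations of the kind allowed in Fact 1. For each $k$, introduce a variable for every node of $h_k$, for every partial product in (1), and for $g_k$. Nodes labeled $+,-,\times,\exp$ or $\arctan$ give such equations directly. For the other operations, with output $z$ and fresh variables $w,w'$, we use the following.

| Node | Equations |
|---|---|
| $z=a\div b$ | $bw=1,\quad z=aw$ |
| $z=\log a$ | $e^z=a$ |
| $z=\sqrt a$ | $z^2=a,\quad z=e^w$ |
| $z=\sin a$ | $4^S-a^2=e^{w'},\quad a=\pi l+2\arctan w,\quad z(1+w^2)=(-1)^l\,2w$ |
| $z=\cos a$ | $4^S-a^2=e^{w'},\quad a=\pi l+2\arctan w,\quad z(1+w^2)=(-1)^l(1-w^2)$ |

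Here $l$ is an integer with $|l|\le2^S$, fixed separately for each trigonometric node of each $h_k$. Add the equations $g_k^2=\eta_k$ and the equations of a subspace $L$ as in Lemma 2.

The set $Y\cap L$ is the union, over the at most $(2^{S+1}+1)^{Sn}$ choices of the integers $l$, of projections of solution sets in $\mathrm{poly}(S,m,d)$ variables. Projection does not increase the number of components. By Fact 1, $Y\cap L$ has at most $K=2^{\mathrm{poly}(S,m,d)}$ components. This bound does not depend on $\eta$, $L$ or $G$.

*Step 4: choosing the precision.* The hidden variables of the $p+1$ observations form a uniform point of $\Gamma^N$. By Lemma 2, it is bad with probability at most $8^NK/G$. Summing over all configurations, NO fails with probability at most $2^{\mathrm{poly}(S,m,d)-B}$. A polynomial $B$ thus brings the total error below $1/10$. Each number in the data set has $O(mB)$ bits, so the reduction takes polynomial time. ∎

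Call an algorithm *sound* if it always either reports failure or returns an $n^c$-admissible exact fit.

**Corollary 1.** *Unless NP = RP, no sound randomized polynomial-time algorithm returns, with probability at least $2/3$, an expression with fewer than $n$ parameters on every data set that is fitted by a product of distinct features.*

*Proof.* On a NO instance there is no such expression to return, so the algorithm would decide Gap-SR. ∎

A reader may prefer a problem with no side conditions at all. For a rich set of primitives, one extra observation removes them. It is the all-zero observation that Virgolin and Pissis (2022) used to eliminate an additive constant.

**Corollary 2.** *For the primitive set $\{+,-,\times,\div,\exp,1,x_1,\dots,x_d,\mathfrak R\}$ and every $\varepsilon>0$, the size of the smallest expression that fits $n$ observations is NP-hard to approximate within $n^{1-\varepsilon}$, even when $d\le n^\varepsilon$. The same holds for trees.*

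*Proof.* Apply Theorem 1 with $c=1$ and $\varepsilon/2$, and append $(\mathbf 0,0)$ to its $n$ observations. In the YES case, a tree with fewer than $2n^{\varepsilon/2}$ nodes still fits. Every exact fit is now defined at the origin, so it satisfies (b). In the NO case, it therefore has more than $n$ nodes or at least $n$ parameters. The ratio of sizes is at least $n^{1-\varepsilon/2}/2$. ∎

Interpolation achieves a ratio of $O(n)$ when $d\le n$, so the exponent is optimal. Under ETH, logarithmically many features already suffice for hardness.

**Corollary 3.** *Assume randomized ETH. For all $c$ and $C$ there is an $a$ such that Gap-SR with $d\le a\log_2n$ cannot be solved in time $O(I^C)$, where $I$ is the input length.*

*Proof.* There is a standard linear-size reduction from 3SAT to exact cover. The elements are the variables, clauses and literal occurrences. For each variable and truth value, one set holds the variable and the occurrences that this value falsifies. For each occurrence $o$ in a clause $Q$, there are sets $\{o\}$ and $\{Q,o\}$.

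The proof of Theorem 1 works for every $n$, in time $\mathrm{poly}(n,m,d)$. Taking $n=\lceil2^{d/a}\rceil$, we would decide 3SAT in time $2^{O(d/a)}\mathrm{poly}(d)$, where the implied constant depends only on $c$ and $C$. For large $a$, this contradicts randomized ETH by the sparsification lemma (Impagliazzo et al., 2001). ∎

Here the hidden law has size $O(\log n)$. Trying all $2^d$ products decides Gap-SR, so exhaustive search is optimal up to the constant in the exponent.

### 4.2 Approximate fits

One may suspect that the hardness is caused by insisting on exact equality. For polynomial models, it is not. Say that $f$ *roughly fits* $(\mathbf x,y)$ if
$$2^{-n}|y|\le|f(\mathbf x)|\le2^n|y|.$$

**Theorem 2.** *Fix $\varepsilon,\delta\in(0,\tfrac12)$ and the primitive set $\{+,-,\times,1,x_1,\dots,x_d,\mathfrak R\}$. Given $n$ observations with positive entries and $d\le n^\varepsilon$, it is NP-hard to distinguish between two cases:*

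- *a product of distinct features fits all observations;*
- *no expression of size at most $n^{1/2-\varepsilon}$, and no tree of size at most $n^{1-\varepsilon}$, roughly fits $\delta n$ observations.*

We spread the hidden variables over many orders of magnitude. Let $\mu_{R,G}$ be the distribution of $\tau=r(1+a/G)$, where the *scale* $r$ is uniform in $\{2^{-1},\dots,2^{-R}\}$ and $a$ is independent and uniform in $\{0,\dots,G-1\}$. The next lemma says that a Laurent polynomial is then usually either huge or close to its constant term. Since expressions can have exponential degree, it matters that $R$ depends only logarithmically on the degree.

**Lemma 3.** *Let $\Delta\ge2$ be an integer, $M\ge2$ and $0<\gamma<1$. Put $\Lambda=2(17/\gamma)^2$ and $\alpha=\log_2\Lambda$. Suppose that $G\ge(2\Delta+3)/\gamma$ and $R\ge C_0(\alpha^2\log\Delta+\log M)/\gamma$, where $C_0$ is a large absolute constant. Then every real $h(\tau)=\sum_{j=-1}^\Delta a_j\tau^j$ satisfies*
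$$\Pr_{\tau\sim\mu_{R,G}}\big[\,|h(\tau)|\le M\text{ and }|h(\tau)-a_0|>1/M\,\big]\le3\gamma.$$

*Proof.* Assume $h\ne0$, and let $E=\{\tau>0:|h(\tau)|\le M\}$. Call a scale $r$ *thick* if $E\cap[r,2r]$ has length at least $\gamma r$. The polynomial $\tau^2(h(\tau)^2-M^2)$ has degree at most $2\Delta+2$, so $E\cap[r,2r]$ consists of at most $2\Delta+3$ intervals. Given a scale that is not thick, $\tau$ therefore lies in $E$ with probability at most $\gamma+(2\Delta+3)/G\le2\gamma$. It remains to show that $|h-a_0|\le1/M$ on $[r,2r]$ for all but $\gamma R$ thick scales.

Let $W(r)=\sum_j|a_j|r^j$. We claim that every thick $r$ and every integer $J\ge1$ satisfy
$$W(r)\le\Lambda^JM+2^{-J}W(8\Lambda r)\qquad\text{and}\qquad W(r)\le\Lambda^\Delta M. \tag{2}$$
Put $T=\sum_{j>J}|a_j|(2r)^j$, so that $T\le(4\Lambda)^{-J}W(8\Lambda r)$. The polynomial $P(s)=\sum_{j\le J}a_jr^js^{j+1}$ has degree at most $D=J+1$. It is bounded by $2(M+T)$ on a closed subset of $[1,2]$ of length at least $\gamma$. Choose points $s_0<\dots<s_D$ in this subset, with consecutive gaps at least $\gamma/D$. By Lagrange interpolation at these points, the absolute values of the coefficients of $P$ sum to at most
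$$2(M+T)\sum_{i=0}^D\frac{3^D(D/\gamma)^D}{i!\,(D-i)!}=2(M+T)\frac{(6D/\gamma)^D}{D!}\le2(M+T)(17/\gamma)^D\le\Lambda^J(M+T).$$
Thus $W(r)\le\Lambda^J(M+T)+T\le\Lambda^JM+2\cdot4^{-J}W(8\Lambda r)$, which gives the first inequality in (2). For $J=\Delta$ we have $T=0$, which gives the second.

Write $w(r)=\log_2(W(r)/M)$, and call a thick scale *high* if $w(r)>6\alpha$. For a high $r$, take $J=\lfloor(w(r)-1)/\alpha\rfloor$, so that $\Lambda^JM\le W(r)/2$. Then (2) gives
$$w(8\Lambda r)\ge w(r)+J-1\ge w(r)+\frac{w(r)}\alpha-3\ge\Big(1+\frac1{2\alpha}\Big)w(r).$$
The function $W$ is convex in $\log r$, so it keeps increasing beyond $8\Lambda r$. Hence $w$ grows by a factor of at least $1+1/(2\alpha)$ between any two high scales whose ratio is at least $8\Lambda$. By (2), all high scales have $6\alpha<w\le\alpha\Delta$. A chain of high scales with consecutive ratios at least $8\Lambda$ thus has length $O(\alpha\log\Delta)$, and there are $O(\alpha^2\log\Delta)$ high scales in total.

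The other thick scales, if any, satisfy $W(r)\le M\Lambda^6$. Let $r_-$ and $r_+$ be the smallest and largest of them. For $0<\tau\le r_+$,
$$|h(\tau)-a_0|\le\frac{|a_{-1}|}\tau+\sum_{j\ge1}|a_j|\tau^j\le M\Lambda^6\Big(\frac{r_-}\tau+\frac\tau{r_+}\Big).$$
This is at most $1/M$ when $2M^2\Lambda^6r_-\le\tau\le r_+/(2M^2\Lambda^6)$. That condition excludes only $O(\alpha+\log M)$ further scales between $r_-$ and $r_+$. The bound on $R$ completes the proof. ∎

*Proof of Theorem 2.* Choose $n$ as in the proof of Theorem 1. We may assume that it is large. Put $\Delta=2^n$, $M=m2^{n+1}$ and $\gamma=\delta/(6m)$. Take $R$ and a power of two $G$ as in Lemma 3, with $R$ and $\log G$ polynomial in $n$. Generate $n$ independent observations (1), each with independent $t_i\sim\mu_{R,G}$. This takes polynomial time.

Suppose that there is no cover, and fix an expression $f$ of size at most $n$. The function $g_m=f(\mathbf x(\mathbf t))/y(\mathbf t)$ is a Laurent polynomial whose exponents lie between $-1$ and $\Delta$. For $i=m,\dots,1$, let $g_{i-1}(t_1,\dots,t_{i-1})$ be the coefficient of $t_i^0$ in $g_i$. Lemma 1 says that $g_0=0$.

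Apply Lemma 3 to each $g_i$, conditioning on $t_1,\dots,t_{i-1}$. With probability at least $1-\delta/2$, the implication
$$|g_i|\le M\ \Longrightarrow\ |g_i-g_{i-1}|\le1/M$$
holds for all $i$. Suppose that it does and that $|g_m|\le2^n$. Downward induction gives $|g_i|\le2^n+(m-i)/M\le M$ for all $i$, and therefore $|g_m|\le m/M<2^{-n}$. So $f$ roughly fits a random observation with probability at most $\delta/2$.

It remains to treat all $f$ at once. For a skeleton of size $S$, rough fitting is described by two polynomial inequalities, of degree at most $2^{S+1}$ in general and at most $2S$ for trees. There are $2^{O(S\log n)}$ skeletons of size at most $S\le n$. By Fact 2 and Sauer's lemma, the resulting family of sets has VC dimension $O(S^2+S\log n)$ in general and $O(S\log n)$ for trees. For the sizes in the theorem, both bounds are $n^{1-\Omega(1)}$. By the Vapnik–Chervonenkis uniform convergence theorem, with probability $1-o(1)$ every such expression roughly fits fewer than $\delta n$ observations. ∎

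### 4.3 Unseen observations

So far, the data set was generated after the size bound was fixed. A learner has more freedom. It may draw as many observations, and write as large an expression, as its running time permits. We show that this does not help.

A *learner with accuracy $\beta$* receives independent observations from an arbitrary distribution on $b$-bit integer inputs, labeled by a product of distinct features. It runs in randomized time polynomial in $d$ and $b$. With probability at least $2/3$, it outputs an expression with rational parameters, written in binary, that fits a new observation with probability at least $\beta$.

**Theorem 3.** *Fix $\delta>0$. Unless NP = RP, there is no learner with accuracy $\delta$ that outputs expressions over $+,-,\times$, that is, arithmetic circuits. Nor is there a learner with accuracy $\frac12+\delta$ that outputs trees over $+,-,\times,\div$.*

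*Proof.* We now let the hidden variables be close to zero in the $q$-adic sense. Put $\lambda=m+d$. To generate one observation, draw a uniform $\lambda$-bit prime $q$ and a uniform $\mathbf u\in\{0,\dots,q-1\}^m$, and use (1) with $\mathbf t=q\mathbf u$. Rejection sampling does this in polynomial time, with negligible probability of failure. For the statement about trees, replace the observation by $(\mathbf 0,0)$ with probability $1/2$.

Run the learner for its allotted time, and reject unless it returns an expression $f$ of the required form. Then perform the following test. Draw fresh $q$ and $\mathbf u$, and evaluate $f$ at $\mathbf x(q\mathbf u)$ modulo $q^{m+1}$. Reject if this requires inverting a multiple of $q$, either in a rational parameter or at a division. Otherwise accept if and only if the result is congruent to $y(q\mathbf u)$. The test takes polynomial time. All features are divisible by $q$, so whether an inversion fails does not depend on $\mathbf u$.

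Suppose that there is a cover and that the learner succeeds. Without division, an inversion fails only if $q$ divides the denominator of a parameter. For trees, accuracy above $1/2$ forces $f$ to be defined at the origin. The values of its nodes there are rationals of polynomial length, and an inversion can additionally fail only if $q$ divides the numerator of one of the divisors, all of which are nonzero. In both cases only $\mathrm{poly}(\lambda)$ of the $\Omega(2^\lambda/\lambda)$ primes cause a failure. For all other primes, the test accepts whenever $f$ fits the observation. So it accepts with probability at least $\delta-o(1)$.

Suppose that there is no cover. Fix any $f$, and any $q$ for which no inversion fails. Let $\mathbb Z_{(q)}$ be the ring of rationals whose denominators are not divisible by $q$. We can evaluate $f(\mathbf x(\mathbf t))$ in the power series ring $\mathbb Z_{(q)}[[\mathbf t]]$, because every divisor has an invertible constant term. Write
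$$f(\mathbf x(\mathbf t))-y(\mathbf t)=\sum_{\mathbf v}c_{\mathbf v}\mathbf t^{\mathbf v}.$$
By Lemma 1, $c_{(1,\dots,1)}=-1$. Substituting $\mathbf t=q\mathbf u$ defines a ring homomorphism to $\mathbb Z/q^{m+1}\mathbb Z$ that sends all terms of degree above $m$ to zero. Hence the test accepts only if
$$Q(\mathbf u):=\sum_{|\mathbf v|\le m}c_{\mathbf v}\,q^{|\mathbf v|}\,\mathbf u^{\mathbf v}\equiv0\pmod{q^{m+1}}.$$
Let $q^k$ be the largest power of $q$ that divides all coefficients of $Q$. One coefficient equals $-q^m$, so $k\le m$. Thus $Q/q^k$ reduces to a nonzero polynomial of degree at most $m$ over $\mathbb F_q$, and acceptance requires this polynomial to vanish at $\mathbf u$. By the Schwartz–Zippel lemma, this has probability at most $m/q=o(1)$.

Repeating the whole procedure $O(1/\delta)$ times decides exact cover with bounded error. Hence NP = RP. ∎

## 5 Conclusion

We have shown that a simple law in the data does not guarantee that an efficient algorithm can find any economical model of it. For non-singular expressions over the usual primitives, the $n$ parameters used by interpolation are exactly the threshold of tractability. For polynomial expressions, hardness extends to very crude approximations and to prediction on unseen data.

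The results have limits. They are worst-case statements, and they use numbers with polynomially many digits. They also rely on regularity at the origin. Our instances may admit a quotient of monomials that fits everywhere except where its denominator vanishes, and such a quotient can be found by linear algebra on the exponents. The proofs therefore do not cover protected division, or approximate fitting with division. Whether equally strong NP-hardness holds in those two settings is left open.
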